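# The Price of Asynchrony: Tight Bounds for Certified Unlearning in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Duan and Zhang (2026) bound the error of certified unlearning for $\ell_2$-regularized continual learning. For convex losses, their worst-case bounds grow at least linearly in the number $m$ of deleted tasks, and their Hessian-based bound has an extra penalty for out-of-order requests. We determine what the timing of requests costs *every* algorithm. The cost is governed by the **backlog** $b$, the largest number of learned tasks whose deletion is still to come. Suppose tasks are deleted within $W$ steps and the learner stores $W^K$ bits. Over a wide range of parameters, the optimal distance to the retrained model is

$$\Theta\Big(\frac L\lambda\sqrt{\theta mb/K}\Big),\qquad \theta=\min\{1,WM/\lambda\},$$

for $L$-Lipschitz, $M$-smooth convex losses and regularization weight $\lambda$. Deterministic algorithms attain this rate. We also prove a matching lower bound on the unlearning loss, valid for every noise mechanism. Finally, we show that after $U$ requests, the worst-case error of the Hessian-based method is exactly $2^U$ times the bound for doing nothing.

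## 1 Introduction

A continual learner updates its model on one task after another and then loses access to the data. When a task must be unlearned, the learner has to reconstruct what all later updates would have done without it. Hu, Duan and Zhang (2026), henceforth HDZ, study this continual learning-unlearning (CLU) problem for the $\ell_2$-regularized learner. Their *natural forgetting* method ignores the requests and masks the resulting error with noise. Their *Hessian-based* method corrects the model using stored curvature.

HDZ also identify a difficulty peculiar to the continual setting. They call a request sequence *forward-synchronous* if each request concerns only tasks learned since the previous request. For other, *asynchronous*, sequences their bound acquires a recursively defined disorder term. They prove no lower bounds, which leaves two questions:

*(i) Is the cost of asynchrony intrinsic, or is it a defect of one algorithm?*

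*(ii) How far can any algorithm with bounded storage improve on natural forgetting?*

We answer both for convex losses. Appendix A discusses earlier work and the sources of our techniques. Our contributions are the following.

- **Square-root growth.** We give deterministic algorithms whose error scales as $\sqrt{mb}$ for every order of requests. They use no Hessians.
- **Matching lower bounds.** The dependence on $m$, $b$, curvature and the storage exponent is optimal, even among randomized schemes. With unrestricted backlog and long delays, beating natural forgetting by a factor $F$ takes $W^{\Theta(F^2)}$ bits.
- **The exact instability of the Hessian-based method.** Each asynchronous request can double its error, already for Huber regression in the plane.

## 2 Problem formulation for CLU

### 2.1 Tasks and request schedules

Task $t\in[T]$ has an empirical loss $F_t:\mathbb R^d\to\mathbb R$. Starting from $w_0=0$, the learner applies

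$$\Phi_t(w)=\arg\min_z\Big\{F_t(z)+\frac\lambda2\|z-w\|^2\Big\}.$$

Write $g_t(w)=w-\Phi_t(w)$.

**Assumption 2.1.** Every loss is convex and $L$-Lipschitz on $\mathbb R^d$, with an $M$-Lipschitz gradient.

After task $t$, a request $S_t\subseteq[t]$ arrives. The requests are disjoint and may be empty. Let $S=\bigcup_tS_t$. The retraining trajectory is

$$x_0=0,\qquad x_t=x_{t-1}\ \ (t\in S),\qquad x_t=\Phi_t(x_{t-1})\ \ (t\notin S).$$

**Definition 2.2 (Backlog).** A task in $S$ is *pending* from the moment it is learned until its request is served. For $b\le m$, the class $\mathfrak S(m,b,W)$ consists of the schedules in which $|S|\le m$, at most $b$ tasks are pending at any moment, and $t-s<W$ whenever $s\in S_t$.

The learner does not know which tasks are pending. In a forward-synchronous schedule, the backlog is the size of the largest request. In an asynchronous one, it can equal $m$ even if every request names a single task. Throughout,

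$$\eta=L/\lambda,\qquad \kappa=M/(M+\lambda),\qquad \theta=\min\{1,WM/\lambda\}.$$

### 2.2 Schemes and guarantees

**Definition 2.3.** A *$B$-bit scheme* carries $B$ bits from each step to the next. At step $t$ it has full access to $F_t$ and to the request history, with unlimited computation and free randomness. Its *approximation error* is $\mathbb E\|\hat w_T-x_T\|$, where $\hat w_T$ is its output. Let $\gamma^*(B)$ be the minimax approximation error over Assumption 2.1 and $\mathfrak S(m,b,W)$.

Our lower bounds also allow each request to hand the deleted data back to the scheme. Our algorithms do not need this. Their guarantees hold at every time, because truncating a schedule keeps it in the class.

Following HDZ, a scheme is *$(\varepsilon,\delta)$-certified* if, on every input, its published model $\tilde w_T$ is $(\varepsilon,\delta)$-indistinguishable in both directions from $f(x_T)$. Here $f$ is any randomized map that may depend on the schedule but not on the data. The *unlearning loss* is

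$$\mathcal E_{\rm U}=\frac1{T-|S|}\sum_{t\notin S}\mathbb E\big[\bar F_t(\tilde w_T)-\bar F_t(x_T)\big],$$

where $\bar F_t$ is the population loss. It is a lower bound on the post-unlearning excess risk of HDZ. In our examples each task's distribution is a point mass, so $\bar F_t=F_t$.

If $\|\hat w_T-x_T\|\le\gamma$ always holds and $\varepsilon<1$, the Gaussian mechanism gives a certified scheme with

$$\mathcal E_{\rm U}\le L\gamma\Big(1+\sqrt{2d\ln(1.25/\delta)}/\varepsilon\Big).\tag{1}$$

This is the argument of HDZ's Theorem 4.1. Under Assumption 2.1, that theorem gives $\gamma=\eta m$ for natural forgetting.

## 3 Preliminary results on update subtraction

We first bound the cost of evaluating an update at the wrong point.

**Lemma 3.1.** *For all $v,x,e\in\mathbb R^d$, we have $\|g_t(v)\|\le\eta$ and*

$$\|v-g_t(v+e)-\Phi_t(x)\|\le\min\Big\{\sqrt{\|v-x\|^2+\kappa\|e\|^2},\ \|v-x\|+\kappa\|e\|\Big\}.$$

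*In particular, $\Phi_t$ is nonexpansive.*

*Update subtraction* (Graves et al., 2021) stores $\Delta_t=g_t(w_{t-1})$ for $W$ steps and sets

$$w_t=w_{t-1}-\Delta_t+\sum_{s\in S_t}\Delta_s.$$

It coincides with HDZ's Hessian-based method when every Hessian is replaced by zero.

**Proposition 3.2.** *On $\mathfrak S(m,b,W)$, update subtraction has error at most $\eta\min\{\kappa Wm,\sqrt{\kappa Wmb}\}$.*

The proofs are in Appendix B. For forward-synchronous requests and exact Hessians, HDZ's first-order bound has worst-case order $\eta mWM/\lambda$. Proposition 3.2 achieves this for every order of requests, and improves it for long streams.

## 4 Gradient-based CLU with amplified deletions

Suppose we sample each pending task with probability $p$ and undo the sampled updates $1/p$ times over. This simulates deletion without bias. Since the maps $\Phi_t$ are nonexpansive, the sampling errors add in square. The learner does not know the pending set, so it keeps one model for each possible small sample. When a request arrives, it averages out the corresponding coin, which makes the algorithm deterministic.

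### 4.1 The table algorithm

Fix *registers* $i=0,\dots,h$, with capacities $c_i\ge1$ and rates $p_i\in(0,1]$. A task is *live* if it is among the last $W$ tasks and has not been deleted. A *label* is a tuple $A=(A_0,\dots,A_h)$ of sets of live tasks with $|A_i|\le c_i$. Register $i$ is *open* if $|A_i|<c_i$.

> **Algorithm 1.** Keep a vector $Y(A)$ for every label, starting from $Y(\emptyset)=0$. At step $t$:
>
> **Stage I (learning).** For each label $A$, let $A^-$ be $A$ with $t$ removed. Set $\xi(A)=1/p_i$ if $i$ is the first open register of $A^-$ and $t\in A_i$. In all other cases set $\xi(A)=0$. With $y$ the old value of $Y(A^-)$, set
> $$Y(A)\leftarrow y+(\xi(A)-1)\,g_t(y).$$
>
> **Stage II (unlearning).** For each $s\in S_t$ in turn, and every label $A$ not containing $s$, set
> $$Y(A)\leftarrow\mathbb E\,Y(A\oplus s).$$
> To form $A\oplus s$, insert $s$ into each $A_i$ independently with probability $p_i$, and keep the $c_i$ smallest elements.
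>
> **Output** $Y(\emptyset)$. Discard labels that contain a task no longer live.

Let $\phi_i=\Pr(\mathrm{Bin}(b-1,p_i)\ge c_i)$, and define

$$V=\sum_i(1/p_i-1)\prod_{j<i}\phi_j,\qquad \beta=\prod_i\phi_i.$$

**Theorem 4.1.** *Algorithm 1 stores at most $(W+1)^{\sum_ic_i}$ vectors. On $\mathfrak S(m,b,W)$ its error is at most $\eta(\sqrt{mV}+m\sqrt\beta)$. Suitable registers give:*

| | Stored vectors | Error bound |
|---|---|---|
| (a) | $(W+1)^b$ | $0$ |
| (b) | $W+1$ | $2\eta\,m^{3/4}b^{1/4}$ |
| (c), for $1\le k\le b$ | $(W+1)^{2k}$ | $\frac{\eta}{\sqrt k}\big(3\sqrt{mb}+m\,2^{-2^{k-1}}\big)$ |

The bound in (c) is at most $4\eta\sqrt{mb/k}$ once $2^{2^k}\ge m/b$. None of these error bounds depends on $M$, $W$ or $d$.

### 4.2 Subtraction-enhanced algorithm

When $W\le\lambda/M$, combining the table with update subtraction gains a further factor $\sqrt\theta$.

> **Algorithm 2.** Use one register, with capacity $k$ and rate $k/(6b)$. The entry of a label consists of a model $w$, initially $0$, and two vectors $\Delta_s,\Gamma_s$ for each live task $s$.
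>
> **Stage I.** For label $A$, copy the old entry of $A^-$. Then set $\Delta_t=g_t(w+\sum_{s<t}\Gamma_s)$, $\Gamma_t=\xi(A)\Delta_t$ and $w\leftarrow w-\Delta_t$.
>
> **Stage II.** For each $s\in S_t$, set $w\leftarrow w+\Delta_s$ in every entry and discard $\Delta_s,\Gamma_s$. Then average whole entries as in Algorithm 1.
>
> **Output** the model of the empty label.

**Theorem 4.2.** *For $1\le k\le b$, Algorithm 2 stores at most $(2W+1)(W+1)^k$ vectors. On $\mathfrak S(m,b,W)$ its error is at most $4\eta\sqrt{\kappa Wmb/k}$.*

Both theorems are proved in Appendix C.

## 5 Lower bounds for all schemes

### 5.1 Approximation error

Let $q=\lfloor W/(4b)\rfloor$. Given $B\ge1$ and $\delta\in(0,1)$, suppose that an integer $k$ satisfies

$$q\ge16,\qquad k\le b/2,\qquad d>k\lceil8\ln q\rceil,\qquad q^{k/4}\ge2Bm^2/\delta^2.\tag{2}$$

Define

$$\gamma_0=\frac{\eta}{640\sqrt k}\min\{\theta m,\sqrt{\theta mb}\}.$$

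**Theorem 5.1.** *If (2) holds with $\delta=1/2$ and $T\ge mW/b$, then $\gamma^*(B)\ge\gamma_0/2$. The bound still holds if schedules must be forward-synchronous. It also holds if, instead, each request must name a single task.*

**Corollary 5.2 (Optimal error).** *For every $\omega\ge1$ there is a constant $C$ with the following property. Let $K$ be an integer, and suppose that*

$$W\ge64b^2,\quad mW/b\le T\le W^\omega,\quad CK\ln W\le d\le W^\omega,\quad C\le K\le b/C,\quad \theta m\ge b.$$

*If $W>\lambda/M$, suppose also that $K\ge C\log_2\log_2(2m/b)$. Then, with absolute implied constants,*

$$\gamma^*(W^K)=\Theta\Big(\frac L\lambda\sqrt{\frac{\theta mb}K}\Big).$$

This answers question (i). Once the backlog is fixed, the order of requests does not change the optimal rate. Asynchrony is costly because it allows a backlog to build up. For single-task requests and $W\ge\lambda/M$, the contrast is sharp:

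- Forward-synchronous requests have $b=1$, so $W+1$ stored vectors give **zero** error.
- Asynchronous requests allow $b=m$. In the range of the corollary, every scheme with $W^K$ bits then has error $\Omega(\eta m/\sqrt K)$.

The corollary also answers question (ii). For $b=m$ and $W\ge\lambda/M$, natural forgetting is optimal up to a constant factor among schemes with any fixed polynomial storage. Storing Hessians, or derivative tensors of any fixed order, does not change its rate. For $b\ll m$, it can be improved by a factor of order $\sqrt{Km/b}$.

### 5.2 Unlearning loss

One might hope to avoid (1) by using a different noise mechanism, or by certifying without first approximating $x_T$. The next theorem rules out both.

**Theorem 5.3.** *Let $0<\varepsilon<1$ and $0<\delta\le\min\{\varepsilon^2,e^{-16}\}$, and assume (2). Put $\bar\gamma=\gamma_0\sqrt{d\ln(1/\delta)}/\varepsilon$. Suppose that $\bar\gamma\ge1024L/M$ and $T\ge2(mW/b+\lceil\bar\gamma/\eta\rceil)$. Then every $(\varepsilon,\delta)$-certified $B$-bit scheme has $\mathcal E_{\rm U}\ge L\bar\gamma/5000$ on some input.*

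Take $B=W^K$, $k=16K$ and $\delta\ge W^{-\omega}$. Whenever the hypotheses of both Corollary 5.2 and Theorem 5.3 hold, the minimax unlearning loss is therefore

$$\Theta\bigg(\frac{L^2}\lambda\sqrt{\frac{\theta mb}K}\cdot\frac{\sqrt{d\ln(1/\delta)}}\varepsilon\bigg).$$

The proofs for this section are in Appendix D.

## 6 Hessian-based CLU under asynchronous requests

The Hessian-based method of HDZ stores $\Delta_t=g_t(w_{t-1})$ and $P_t=\lambda(\hat H_t+\lambda I)^{-1}$. Here $\hat H_t$ is the Hessian of $F_t$ at $\Phi_t(w_{t-1})$, or an approximation of it. The method sets $w_t=\Phi_t(w_{t-1})+\bar\Delta_t$. If $S_t=\emptyset$ then $\bar\Delta_t=0$, and otherwise

$$\bar\Delta_t=\sum_{s\in S_{\le t}}\Pi_{s,t}\Delta_s-\sum_{\tau<t}\Pi_{\tau,t}\bar\Delta_\tau.\tag{3}$$

In (3), $S_{\le t}=\bigcup_{i\le t}S_i$, and $\Pi_{s,t}$ is the product $P_t\cdots P_{s+1}$ with the indices in $S_{\le t}$ omitted.

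**Theorem 6.1.** *Consider schedules with $U\ge1$ nonempty requests and $m$ deleted tasks.*

*(i) If every $\hat H_t$ is positive semidefinite, the error is at most $2^U\eta m$. For forward-synchronous schedules it is at most $2\eta m$.*

*(ii) Let $n\ge20/\kappa$ and $m_0\ge1$ be integers. There is an instance in $\mathbb R^2$, with one Huber regression example per task and $m=m_0+n(U-1)$, on which the method with exact Hessians has error at least*

$$\eta\Big(m_0\big(2-\tfrac{20}{\kappa n}\big)^U-n\Big).$$

*For $m_0=1$, its schedule lies in $\mathfrak S(m,\min\{m,2n\},2n)$.*

The proof is in Appendix E. Letting $m_0\to\infty$ and then $n\to\infty$ shows that the factor $2^U$ is exact.

The schedule in (ii) is an ordinary retention policy: at the end of each period, delete the previous period's tasks. With $m_0=1$ and $n=\lceil40/\kappa\rceil$, the error is at least $\eta(1.5^U-n)$. Hence the disorder term in HDZ's Proposition 5.2 must be exponential for their algorithm. On the same instance, with $\kappa$ fixed, discarding the Hessians gives error $O(\eta\sqrt U)$ by Proposition 3.2.

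## 7 Conclusion

For convex losses, the intrinsic price of asynchrony is the square root of the backlog. The Hessian-based method can pay an exponential price instead.

Several limitations remain.

- Our rates do not match for $\theta m<b$, where a factor $\sqrt K$ separates them. They also do not match for $W\gg\lambda/M$ when $K$ is below order $\log\log(m/b)$.
- The hard tasks in Section 5 take more than $B$ bits to describe, and their Hessians are not Lipschitz. More structured losses may admit better rates.
- Our algorithms assume global convexity. Like the main algorithms of HDZ, they certify each published model but not the internal state.

## Appendix A. Related works

**Storage and utility.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) prove space lower bounds by reading a hidden string through deletion requests. For halfspaces, the latter obtain a bound exponential in the number of deletions. We use the same encoding principle. Radić et al. (2026) prove memorization and packing bounds for forget-only unlearning. Huang and Canonne (2023) and Regehr et al. (2026) prove utility lower bounds. Gunn (2026) sketches the effect of deletions under a stability assumption on higher derivatives. All of these concern a fixed dataset, so learning and deletion are not interleaved.

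**Sequential requests.** Hu, Schölkopf and Sanyal (2025) prove regret bounds for online learning with deletions. Kuang and Xia (2026), Shang et al. (2026) and Benarroch et al. (2026) study how noise and error accumulate over successive deletions. Shi et al. (2026) obtain exponential growth from products of expanding operators, whereas every $P_t$ in Theorem 6.1 is a contraction. We know of no earlier minimax bound in terms of the backlog.

**Techniques.** Sampling with amplification is Maurey's empirical method (Pisier, 1981), applied here to a nonlinear iteration. Virtual iterates follow Mania et al. (2017). The communication problem in Lemma D.1 is the chained index problem of Cormode et al. (2019); see Sundaresan (2024) for sharper bounds than we need. Theorem 5.3 uses packing (Hardt and Talwar, 2010) and the group-privacy argument of Steinke and Ullman (2016). Rotating a vector by many projections is a classical device, used in continual learning by Evron et al. (2022).

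## Appendix B. Missing details from Section 3

**Proof of Lemma 3.1.** Optimality gives $g_t(w)=\nabla F_t(\Phi_t(w))/\lambda$, so $\|g_t\|\le\eta$. Put $\Delta=g_t(v+e)-g_t(x)$. Co-coercivity of $\nabla F_t$ gives

$$\langle\Phi_t(v+e)-\Phi_t(x),\Delta\rangle\ge(\lambda/M)\|\Delta\|^2.$$

Equivalently, $\langle v+e-x,\Delta\rangle\ge\|\Delta\|^2/\kappa$. In particular, $g_t$ is $\kappa$-Lipschitz. Since $\kappa\le1$,

$$\|v-x-\Delta\|^2\le\|v-x\|^2-\|\Delta\|^2/\kappa+2\|e\|\|\Delta\|\le\|v-x\|^2+\kappa\|e\|^2.$$

This is the first bound. The second follows from its case $e=0$ and the Lipschitz property of $g_t$. ∎

**Proof of Proposition 3.2.** Let $Q$ be the current pending set and $w$ the current model. Define $v=w+\sum_{s\in Q}\Delta_s$. Neither $v$ nor the retraining trajectory changes when a task of $S$ is learned or a request is served.

A retained task replaces $v$ by $v-g_t(v+e)$, where $\|e\|\le\eta|Q_t|$ and $Q_t$ is the pending set at that step. We have $\sum_t|Q_t|\le mW$ and $\sum_t|Q_t|^2\le bmW$. Sum each bound of Lemma 3.1 over the retained tasks. At the end $Q$ is empty, so $v=w_T$. ∎

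## Appendix C. Missing details from Section 4

Fix the data and the schedule. For the analysis only, give each task of $S$ an *$i$-mark* with probability $p_i$, independently over tasks and registers. For the current pending set $Q$, let $A(Q)$ be the label whose $i$-th register holds the $c_i$ smallest $i$-marked tasks of $Q$, or all of them if there are fewer. Write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. We use two facts.

**Learning a task $t\in S$.** Here $|Q|\le b-1$ beforehand, and $A(Q\cup\{t\})^-=A(Q)$. Let $\xi_t=\xi(A(Q\cup\{t\}))$, and let $I_t$ indicate that no register of $A(Q)$ is open. Write

$$\xi_t-1=\zeta_t-I_t.\tag{4}$$

If $I_t=1$, then $\zeta_t=0$. If the first open register is $i$, then, given the earlier marks, $\zeta_t$ has mean zero and variance $1/p_i-1$. Independence of the registers gives $\mathbb E\zeta_t^2\le V$ and $\mathbb EI_t\le\beta$.

**Deleting a task $s$.** If $\oplus$ uses the marks of $s$, then $A(Q)=A(Q\setminus\{s\})\oplus s$. So the new entry at $A(Q\setminus\{s\})$ is the conditional expectation of the old entry at $A(Q)$, given the marks of $Q\setminus\{s\}$.

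### C.1 Proof of Theorem 4.1

Let $y=Y(A(Q))$, let $x$ be the current point of the retraining trajectory, and put $\Psi=\|y-x\|_2$. A retained task applies $\Phi_t$ to both $y$ and $x$, so it does not increase $\Psi$. By Jensen's inequality, neither does a deletion.

Learning $t\in S$ leaves $x$ fixed and adds $(\zeta_t-I_t)g_t(y)$ to $y$. The term $\zeta_tg_t(y)$ is orthogonal to $y-x$ in $L^2$. Hence

$$\Psi_{\rm new}\le\sqrt{\Psi^2+\eta^2V}+\eta\sqrt\beta.$$

For nonnegative $a,c,z$ we have $\sqrt{(a+c)^2+z}\le\sqrt{a^2+z}+c$. Induction therefore gives $\Psi\le\eta(\sqrt{mV}+m\sqrt\beta)$. At the end $Q=\emptyset$, so $\Psi=\|Y(\emptyset)-x_T\|$. Register $i$ has at most $(W+1)^{c_i}$ possible contents, which gives the storage bound.

For (a), take one register with capacity $b$ and rate $1$. Then $V=\beta=0$.

For (b), take capacity $1$ and rate $1/\sqrt{mb}$. Then $V\le\sqrt{mb}$ and $\beta\le\sqrt{b/m}$.

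For (c), take $c_0=k$ and $p_0=k/(6b)$, so that

$$\phi_0\le\binom bkp_0^k\le(e/6)^k\le2^{-k}.$$

For $1\le i\le k$, take $c_i=1$ and $p_i=2^{-2^{i-1}}/b$. Then $\phi_i\le2^{-2^{i-1}}$ and $\prod_{1\le j<i}\phi_j\le2^{1-2^{i-1}}$. Consequently,

$$V\le6b/k+2^{-k}\cdot2bk\le9b/k,\qquad \beta\le2^{1-k-2^k}\le2^{-2^k}/k.\qquad∎$$

### C.2 Proof of Theorem 4.2

Here $V\le6b/k$ and $\beta\le2^{-k}\le1/(2k)$. All stored vectors below are read from the entry of $A(Q)$.

For $s\in S$, let $G_s$ be the value of $\Delta_s$ when it is created. It depends only on the marks of earlier tasks, and $\|G_s\|\le\eta$. By the deletion fact and independence of the marks, while $s$ is pending,

$$\Delta_s=\mathbb E[G_s\mid\text{marks of }Q],\qquad \Gamma_s=\mathbb E[\xi_sG_s\mid\text{marks of }Q].$$

For $s\notin S$ we have $\Gamma_s=0$. Put $v=w+\sum_{s\in Q}\Delta_s$. The next update is evaluated at $v+e$, where

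$$e=\mathbb E\Big[\sum_{s\in Q}(\zeta_s-I_s)G_s\ \Big|\ \text{marks of }Q\Big].\tag{5}$$

The terms $\zeta_sG_s$ are martingale differences. By Jensen's inequality, $\|e\|_2\le\eta(\sqrt{|Q|V}+|Q|\sqrt\beta)$, so

$$\|e\|_2^2\le2\eta^2|Q|(V+b\beta)\le13\eta^2|Q|b/k.$$

Learning a task of $S$ leaves $v$ and $x$ unchanged. A deletion replaces $v$ by a conditional expectation. By Lemma 3.1, a retained task increases $\|v-x\|_2^2$ by at most $\kappa\|e\|_2^2$. Since $\sum_t|Q_t|\le mW$, the final squared error is at most $13\eta^2\kappa Wmb/k$. ∎

### C.3 Finite precision

Assume $4\le W\le T$. After each step, round every stored vector toward zero on a grid, moving it by at most $\epsilon_0=\eta/(4T^3)$.

In Algorithm 1, this adds at most $\epsilon_0$ to $\Psi$ per step. In Algorithm 2, it moves $v$ by at most $(W+1)\epsilon_0$ per step. It also leaves $e$ within $2W^2\epsilon_0$ of (5), with $G_s$ taken from the rounded run. In either case the final error bound grows by at most $\eta$.

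Stored vectors have norm at most $2T\eta/\min_ip_i$, so a coordinate takes $O(2^k+\log(Td))$ bits. Hence Theorems 4.1(c) and 4.2 need $O(W^{3k}d\log(Td))$ bits.

## Appendix D. Missing details from Section 5

### D.1 The hard instances

For a polyhedron $\mathcal C$ and $0\le L'\le L$, define $H_{L',\mathcal C}(w)=\psi(\operatorname{dist}(w,\mathcal C))$, where

$$\psi(z)=\begin{cases}Mz^2/2,&z\le L'/M,\\ L'z-L'^2/(2M),&z>L'/M.\end{cases}$$

This is a Moreau envelope of $L'\operatorname{dist}(\cdot,\mathcal C)$, so it satisfies Assumption 2.1. It is piecewise smooth and attains its minimum. Our instances therefore also meet HDZ's assumptions, with curvature lower bound zero and a large enough radius.

The update for this loss moves a point by $L'/\lambda$ straight toward its projection on $\mathcal C$, provided the remaining distance is at least $L'/M$. Taking $\mathcal C$ to be a distant half-space gives a *translation task*. On every retraining trajectory, such a task adds a prescribed vector of norm at most $\eta$. A *null task* has zero loss.

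**Lemma D.1.** *Assume (2), and let $R=\lfloor m/b\rfloor$. For each vector $z$ with $\|z\|\le\gamma_0$, there are two distributions $\mathcal P_+$ and $\mathcal P_-$ on inputs of length $RW$ such that:*

1. *The schedule lies in $\mathfrak S(m,b,W)$, and its law depends neither on the sign nor on $z$.*
2. *Under $\mathcal P_\pm$, the retrained model is $\pm z$.*
3. *For every $B$-bit scheme, the two output laws are within total variation distance $\delta$, even after any fixed tasks are appended.*

*Proof.* By rotation, assume $z=\gamma e_1$ with $0\le\gamma\le\gamma_0$. Write a point as (first coordinate, remaining coordinates).

**Addresses.** Let $d_0=\lceil8\ln q\rceil$. A Hamming ball of radius $d_0/4$ contains at most an $e^{-d_0/8}$ fraction of the cube. Greedy selection therefore gives unit vectors $u_1,\dots,u_q\in\{\pm d_0^{-1/2}\}^{d_0}$ at mutual distance at least $1$.

A Hamming ball of radius $k/2$ in $[q]^k$ has at most $2^kq^{k/2}$ words. So there are at least $(q/4)^{k/2}\ge q^{k/4}$ words at mutual distance at least $k/2$. Keep a set $\mathcal J$ of $N=\lceil2Bm^2/\delta^2\rceil$ of them.

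Let $n_1=\lfloor b/(2k)\rfloor$. For $j\in\mathcal J$, define the address

$$a_j=n_1\eta\,(u_{j_1},\dots,u_{j_k})\in\mathbb R^{kd_0}.$$

All addresses have the same norm $r=n_1\eta\sqrt k$, and

$$\frac{b\eta}{4\sqrt k}\le r\le\frac{b\eta}2,\qquad \|a_j-a_{j'}\|^2\ge\frac{r^2}2\quad(j\ne j').$$

Put $\alpha=\theta/10$ and $h=\gamma/(\alpha R)$. Since $\alpha R\ge\theta m/(20b)$,

$$\frac{r\alpha R}{\sqrt{32(1+\alpha R)}}\ge\frac r8\min\{\alpha R,\sqrt{\alpha R}\}\ge\gamma_0.$$

It follows that

$$2h^2(1+\alpha R)\le r^2/16.\tag{6}$$

**A polytope that encodes a table of signs.** Fix a round $i\in\{0,\dots,R-1\}$, and let $z_i=i\alpha h$. For $\tau\in\{\pm1\}^{\mathcal J}$, define

$$y_j=(\tau_jz_i,\ a_j),\qquad v_j=(\tau_j(z_i+h),\ a_j/2),\qquad \mathcal C_\tau=\operatorname{conv}\{v_j:j\in\mathcal J\}.$$

For $j'\ne j$, the equal norms of the addresses and (6) give

$$\begin{aligned}\langle y_j-v_j,\ v_{j'}-v_j\rangle&=h(z_i+h)(1-\tau_j\tau_{j'})-\tfrac18\|a_j-a_{j'}\|^2\\&\le2h^2(1+\alpha R)-r^2/16\le0.\end{aligned}$$

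Thus $v_j$ is the projection of $y_j$ on $\mathcal C_\tau$, at distance $r'=\sqrt{h^2+r^2/4}\le r$.

Let $n=\lfloor W/4\rfloor$ and $L'=\lambda\alpha r'/n$. Since $W\ge64b$, we have $n\ge W/5$. Hence $L'\le L$ and

$$L'/M\le Wr'/(10n)\le r'/2\le(1-\alpha)r'.$$

So $n$ consecutive tasks with loss $H_{L',\mathcal C_\tau}$ move $y_j$ exactly a fraction $\alpha$ of the way to $v_j$. The endpoint is

$$(\tau_jz_{i+1},\ (1-\alpha/2)a_j).\tag{7}$$

**One round.** Under $\mathcal P_\sigma$, each round independently draws $j$ uniformly from $\mathcal J$, and then draws $\tau$ uniformly subject to $\tau_j=\sigma$. The round has $W$ tasks, in four phases.

1. For every block $\ell\in[k]$, letter $c\in[q]$ and sign $\pm$, there is a group $(\ell,c,\pm)$ of $n_1$ translations by $\pm\eta u_c$ in block $\ell$. This takes $2kqn_1\le W/4$ tasks.
2. There are $n$ tasks with loss $H_{L',\mathcal C_\tau}$.
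3. Phase 1 is repeated, with every translation multiplied by $-(1-\alpha/2)$.
4. The remaining tasks, at least $b$ of them, are null. During this phase, requests delete the groups $(\ell,j_\ell,-)$, for $\ell\in[k]$, from phases 1 and 3.

Each round deletes $2kn_1\le b$ of its own tasks, which proves claim 1. These deletions may form one forward-synchronous request, or arrive singly in any fixed order.

In retraining, phase 1 moves $(\sigma z_i,0)$ to $y_j$. Phase 2 moves it to (7), and phase 3 moves it to $(\sigma z_{i+1},0)$. Since $z_R=\gamma$, claim 2 follows.

**Indistinguishability.** Fix the scheme's coins, and its state and request history at the start of a round. Its state $Z$ after phase 2 is then a function of $\tau$ with at most $2^B$ values.

For uniform $\tau$, let $\epsilon_j$ be the total variation distance between the laws of $Z$ given $\tau_j=1$ and given $\tau_j=-1$. Pinsker's inequality gives $I(\tau_j;Z)\ge\epsilon_j^2/2$. Independence of the signs gives $\sum_jI(\tau_j;Z)\le B\ln2$. So the laws of $(Z,j)$ under $\mathcal P_+$ and $\mathcal P_-$ are at distance

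$$\frac1N\sum_j\epsilon_j\le\sqrt{2B/N}\le\delta/m.$$

Everything the scheme sees in the rest of the round, including the deleted data, is determined by $(Z,j)$. Couple the two executions round by round. The coupling fails with probability at most $R\delta/m\le\delta$, which proves claim 3. ∎

### D.2 Proofs of Theorem 5.1 and Corollary 5.2

Apply Lemma D.1 with $\|z\|=\gamma_0$, and pad with null tasks. The two output laws share mass at least $1/2$. Every $w$ satisfies $\|w-z\|+\|w+z\|\ge2\gamma_0$. So one of the two expected errors is at least $\gamma_0/2$. This proves Theorem 5.1.

In Corollary 5.2 we have $q\ge\max\{16,\sqrt W\}$. Take $k=16K$, so that $q^{k/4}\ge W^{2K}$. For large $C$, condition (2) then holds with $B=W^K$ and any $\delta\in[W^{-\omega},1)$. Since $\theta m\ge b$, Theorem 5.1 gives the lower bound.

For the upper bound, take $k=\lfloor K/4\rfloor$. Use Theorem 4.2 if $W\le\lambda/M$, where $\kappa W\le\theta$. Otherwise use Theorem 4.1(c), where the condition on $K$ ensures $2^{2^k}\ge m/b$. By Appendix C.3, either algorithm fits in $W^K$ bits. Rounding adds at most $\eta\le\eta\sqrt{\theta mb/K}$. ∎

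### D.3 Proof of Theorem 5.3

For $\|w\|\le\bar\gamma/16$, define an input $\mathcal I_w$ with three parts:

- $RW$ null tasks, with the random schedule of Lemma D.1;
- $\lceil\bar\gamma/\eta\rceil$ equal translations that sum to $w$;
- the remaining tasks, at least $T/2$ of them, each with loss $H_{L,\{w\}}$.

Its retrained model is $w$. Let $\mu_w$ be the law of the scheme's published model on $\mathcal I_w$.

**Nearby targets have similar outputs.** Let $\|w-w'\|\le2\gamma_0$. Apply Lemma D.1 with $z=(w-w')/2$. Append translations that sum to $(w+w')/2$, and then null tasks. The resulting inputs have retrained models $w$ and $w'$, and their output laws $\pi_+,\pi_-$ are within distance $\delta$.

Let $\nu_w$ be the law of $f(w)$ under the random schedule. The schedule has the same law in all these inputs. Certification therefore links every adjacent pair, other than $(\pi_+,\pi_-)$, in the sequence

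$$\mu_w,\ \nu_w,\ \pi_+,\ \pi_-,\ \nu_{w'},\ \mu_{w'}.$$

Hence, for every event $E$,

$$\mu_w(E)\le e^{4\varepsilon}(\mu_{w'}(E)+5\delta).$$

Put $\Lambda=\ln(1/\delta)\ge16$, $\ell=\lfloor\Lambda/(16\varepsilon)\rfloor$ and $\varrho=\ell\gamma_0$. Then $e^{4\ell\varepsilon}\le\delta^{-1/4}$ and $5\ell\delta\le\frac5{16}\Lambda\sqrt\delta\le\delta^{1/4}/4$. Applying the last display $\ell$ times along a segment yields

$$\|w-w'\|\le2\varrho\ \text{ and }\ \mu_w(E)\ge\tfrac12\quad\Longrightarrow\quad\mu_{w'}(E)\ge\delta^{1/4}/4.\tag{8}$$

**Packing.** Let $d_1=\lceil\Lambda\rceil$ and $J=\lfloor d/d_1\rfloor$. Condition (2) implies $d\ge d_1$, so $d/(4\Lambda)\le J\le d/\Lambda$. Consequently,

$$\bar\gamma/64\le\sqrt J\varrho\le\bar\gamma/16.$$

By volume, the ball of radius $\varrho$ in $\mathbb R^{d_1}$ contains a $(\varrho/2)$-separated set $X$ with $|X|\ge2^{d_1}\ge8\delta^{-1/4}$. Draw $w$ uniformly from $X^J$, padded with zeros.

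Fix all blocks of $w$ but one. For $v\in X$, let $E_v$ be the event that this block of the output is at distance less than $\varrho/4$ from $v$. These events are disjoint. Call $v$ *good* if $E_v$ has probability at least $1/2$ when the block of $w$ equals $v$. Applying (8) with one fixed $w'$ shows that at most $4\delta^{-1/4}\le|X|/2$ points are good.

Each block therefore has expected error at least $\varrho/16$. The total error is at least $J^{-1/2}$ times the sum of the block errors. So for some $w$ and some fixed schedule,

$$D:=\mathbb E\|\tilde w_T-w\|\ge\sqrt J\varrho/16\ge\bar\gamma/1024\ge L/M.$$

**Loss.** The translations in $\mathcal I_w$ have total Lipschitz constant $\lambda\|w\|\le LT/32$. Therefore

$$(T-|S|)\,\mathcal E_{\rm U}\ge\frac T2\Big(LD-\frac{L^2}{2M}\Big)-\frac{LT}{32}D\ge\frac7{32}TLD.$$

This gives $\mathcal E_{\rm U}\ge L\bar\gamma/5000$. ∎

## Appendix E. Missing details from Section 6

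Define the affine maps $\hat\Phi_i(y)=\Phi_i(w_{i-1})+P_i(y-w_{i-1})$.

**Lemma E.1.** *The model $w_t$ is obtained by applying the maps $\hat\Phi_i$, for $i\in[t]\setminus S_{\le t}$, in order to $0$.*

*Proof.* Let $y_i$ be this affine trajectory, and put $e_i=y_i-\Phi_i(w_{i-1})$, with $e_0=\bar\Delta_0=0$. Then

$$e_i=\begin{cases}P_i(e_{i-1}-\bar\Delta_{i-1}),&i\notin S_{\le t},\\ e_{i-1}-\bar\Delta_{i-1}+\Delta_i,&i\in S_{\le t}.\end{cases}$$

Unrolling shows that $e_t$ equals the right side of (3). This proves the claim at request times. At other times it follows by induction, since $\hat\Phi_t(w_{t-1})=\Phi_t(w_{t-1})$. ∎

**Proof of Theorem 6.1(i).** For $0\le j\le U$, let $y^j$ be the affine trajectory that skips the tasks of the first $j$ requests. When $j$ requests have been served, the current model is $y^j$. Track

$$r=\max_{i\ge j}\|y^i-y^j\|.$$

Learning task $t$ either multiplies $y^i-y^j$ by the contraction $P_t$ or, if $y^i$ skips $t$, adds $\Delta_t$ to it. So $r$ grows by at most $\eta$, and only when $t\in S$. Serving a request moves the model by at most $r$ and at most doubles $r$. The $j$-th correction therefore has norm at most $2^{j-1}\eta m$, and these norms sum to at most $(2^U-1)\eta m$.

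For a forward-synchronous schedule, each request resets $r$ to zero. The norms of the corrections then sum to at most $\eta m$.

Apart from the corrections, the distance to the retraining trajectory grows only when a task of $S$ is learned, and then by at most $\eta$. Adding $\eta m$ gives both bounds. ∎

**Proof of Theorem 6.1(ii).** Identify $\mathbb R^2$ with $\mathbb C$. For $v\ne0$ and $u=e^{\mathrm i\varphi}v/|v|$,

$$(I-\kappa uu^\top)v=\zeta v,\qquad \zeta=1-\kappa c\,e^{\mathrm i\varphi},\qquad c=\cos\varphi.$$

For $0\le c\le1/\sqrt2$ we have

$$1-2\kappa c^2\le|\zeta|^2\le1,\qquad |\arg\zeta|\ge|\operatorname{Im}\zeta|\ge\kappa c/\sqrt2.$$

By continuity, some $c\le\sqrt2\pi/(\kappa n)$ gives $|\arg\zeta|=\pi/n$. For this choice,

$$1-\zeta^n=1+|\zeta|^n\ge2-n\kappa c^2\ge2-\frac{20}{\kappa n}.$$

Every task has loss $H_{L,\mathcal C}$ for a line $\mathcal C$, which is the Huber loss of one regression example. Period $0$ consists of $m_0$ tasks with a distant line. They move the model to $a_1=m_0\eta$. Periods $1,\dots,U$ have $n$ tasks each. At the end of period $j$, a request deletes period $j-1$.

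Let $a_j$ be the model at the start of period $j$. The $i$-th task of that period uses the line through $a_j$ with unit normal

$$u_i=e^{\mathrm i\varphi}\,\zeta^{i-1}a_j/|\zeta^{i-1}a_j|.$$

Its gradient vanishes at $a_j$, so the model stays there until the request. Its exact Hessian at $a_j$ is $Mu_iu_i^\top$, so its matrix is $P_i=I-\kappa u_iu_i^\top$.

After the request, only period $j$ survives. Lemma E.1 gives

$$a_{j+1}=a_j+P_n\cdots P_1(0-a_j)=(1-\zeta^n)a_j.$$

The final model thus has norm at least $m_0\eta\,(2-20/(\kappa n))^U$. Retraining uses only $n$ tasks, so $\|x_T\|\le n\eta$. The triangle inequality completes the proof. ∎
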